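# Sampling Theorems for Stable Polynomial Systems: An Exponential Lower Bound for One Trajectory and Sharp Rates for the Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a valid Koopman eigenspace is known and its eigenvalues have imaginary parts in $[-\omega,\omega]$, sampling faster than $2\omega$ identifies the vector field. We determine how much of this survives when the eigenfunctions are unknown. We consider polynomial systems of degree at most $d\ge2$ in $\mathbb R^n$ that have such an eigenspace and an exponentially stable equilibrium or limit cycle. All rates are worst-case rates for noise-free data. 1) For one trajectory converging to an equilibrium, with $n\ge3$, the critical frequency for recovering the trajectory lies between $2d^{\lfloor (n-1)/2\rfloor}\omega$ and $2\,n!\,d^n\omega$. The upper bound holds for all coefficients and damping rates. 2) If the whole discrete flow is given, the critical frequency for equilibria is exactly $2\omega$, $d\omega$ and $(d+1)\omega$ for $n=2$, $n=3$ and $n\ge4$. 3) For limit cycles, given the whole discrete flow, it is exactly $2\max\{1,\lfloor (d-3)/2\rfloor\}\omega$ when $n=2$ and $d\ge3$. When $n\ge3$ it is infinite, already for quadratic systems.

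**Index Terms:** System identification, system aliasing, Koopman operator, polynomial vector fields.

## I. Introduction

Two different continuous-time (CT) systems can produce the same equidistant samples. For linear systems, this system aliasing is excluded by sampling faster than twice the largest imaginary part $\omega$ of an eigenvalue [2]. Zeng, Yue, Mauroy, Gonçalves and Yuan [1] obtained the same rate for nonlinear systems, with $\omega$ computed from $n$ Koopman eigenfunctions whose gradients are independent.

Their result uses two kinds of information. Competing generators act on one fixed eigenspace, and the discrete flow is known on the whole state space. An experimenter usually knows a model class, such as the polynomial class in the experiments of [1], and may have only one time series. On the basis of simulations, [1] suggests that its criterion may also prevent aliasing of the signal $x(t)$.

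This paper measures the cost of dropping each kind of information. For systems with a stable equilibrium, unknown eigenfunctions cost a factor that is at most linear in the degree. Having only one trajectory costs a factor that grows at least exponentially with the dimension. That factor is nevertheless bounded in terms of $n$ and $d$ alone, although the trajectory can contain arbitrarily high harmonics. For stable limit cycles, the cost of unknown eigenfunctions is finite in the plane and infinite in higher dimensions.

Several earlier results are related. The signal sampling theorem of [3] requires the signal to lie in a space on which the generator is bounded, and its rate depends on the whole spectrum in that space. In nonparametric smoothness classes, aliases exist at every sampling period [4], so a restriction such as bounded degree is needed. Zhang [5] and Ribón [6] showed that a formal vector field is determined by its linear part and its time-one map when there are no *weak resonances*. Our Proposition 5 is a quantitative form of their mechanism.

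The upper bound for one trajectory is related to the multiplicity estimates of Nesterenko, Gabrielov and Binyamini; see [7], [8]. These bound the order of a polynomial along an analytic trajectory. At an equilibrium, that order cannot be bounded by degrees and dimension alone [8, Sec. 1.1]. We bound instead the number of eigenvalues needed to express the leading exponent. The proof borrows from the effective Nullstellensatz [9] the idea of bounding Rees valuations by Bézout numbers.

Section II states the problem. Section III treats one trajectory (Theorems 1 and 2), and Section IV treats the discrete flow (Theorem 3). Section V concludes.

### A. Notations

The flow of $\dot x=f(x)$ is $S^t$, and its Koopman generator is $L=f\cdot\nabla$. Hats mark the objects of a second system. The sampling period is $T$, and $w=2\pi/T$. For $\alpha\in\mathbb Z_{\ge0}^n$ we write $|\alpha|=\sum\alpha_j$ and $\alpha\cdot\lambda=\sum\alpha_j\lambda_j$. A complex state variable counts as two real ones. Throughout, $n,d\ge2$ and $\omega>0$.

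## II. Problem Formulation

### A. A motivating example

For $(z,y)\in\mathbb C\times\mathbb R$ and $\varepsilon\in\mathbb R$, consider

$$\dot z=(-1+i)z,\qquad \dot y=-d\,y+\varepsilon\,\mathrm{Re}\,z^d. \tag{1}$$

The functions $z$, $\bar z$ and $y-(\varepsilon/d)\,\mathrm{Im}\,z^d$ are eigenfunctions with independent gradients. Their eigenvalues are $-1\pm i$ and $-d$, so the critical period of [1] is $\pi$. However,

$$y(t)=e^{-dt}\Big(y_0+\varepsilon\int_0^t\mathrm{Re}\big(z_0^de^{id\tau}\big)\,\mathrm d\tau\Big),$$

and the integral vanishes at $t=2\pi/d$. At that sampling period, all values of $\varepsilon$ give the same discrete flow. This is consistent with uniqueness of the generator on a fixed eigenspace, because the third eigenfunction changes with $\varepsilon$.

### B. Definitions

Let $M\subset\mathbb R^n$ be open, connected and forward invariant. Following [1], a *valid eigenspace* is spanned by $n$ functions $\phi_j\in C^1(M,\mathbb C)$ with $\phi_j\circ S^t=e^{\lambda_jt}\phi_j$ whose gradients are linearly independent at every point. We call $\max_j|\mathrm{Im}\,\lambda_j|$ its *bandwidth*.

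**Definition 1 (Model classes).** The class $\mathcal E(n,d,\omega)$ consists of the pairs $(f,M)$ such that $f$ is a real polynomial vector field of degree at most $d$, there is a valid eigenspace on $M$ of bandwidth at most $\omega$, and an exponentially stable equilibrium in $M$ attracts $M$. The class $\mathcal C(n,d,\omega)$ is defined in the same way with an exponentially stable limit cycle.

**Definition 2 (Aliasing).** A class has *flow aliasing* at period $T$ if it contains $(f,M)$ and $(\hat f,M)$ with $f\ne\hat f$ and $S^T=\hat S^T$ on $M$. It has *trajectory aliasing* if two of its members have trajectories $x(\cdot)\ne\hat x(\cdot)$ with $x(kT)=\hat x(kT)$ for all integers $k\ge0$.

**Definition 3 (Critical ratios).** The numbers $\kappa_{\rm flow}$ and $\kappa_{\rm traj}$ are the suprema of the ratios $w/\omega$ at which the respective kind of aliasing occurs.

Rescaling time shows that these numbers do not depend on $\omega$, so our examples have $\omega=1$. The classes grow with $\omega$, so aliasing at one ratio implies aliasing at all smaller ratios. An example extends to higher dimensions by appending equations $\dot x_j=-x_j$.

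**Lemma 1.** In $\mathcal E(n,d,\omega)$, the eigenvalues of the Jacobian at the equilibrium satisfy $|\mathrm{Im}\,\lambda|\le\omega$. In $\mathcal C(n,d,\omega)$, the period $P$ of the cycle is at least $2\pi/\omega$.

*Proof.* Differentiating $\phi_j\circ S^t=e^{\lambda_jt}\phi_j$ at an equilibrium shows that the gradients form a basis of left eigenvectors of the Jacobian, with eigenvalues $\lambda_j$. At a point of a cycle, $f\ne0$, so $\lambda_j\phi_j=f\cdot\nabla\phi_j\ne0$ for some $j$. Then $\lambda_j\ne0$ and $e^{\lambda_jP}=1$. ∎

## III. Sampling Theorem for One Trajectory

Set

$$R=\prod_{j=1}^n\big(1+j(d-1)\big)\le n!\,d^n.$$

### A. Expansions of converging trajectories

Let $\mathcal T$ be the ring of formal sums $\sum_\sigma P_\sigma(t)e^{\sigma t}$, with $P_\sigma\in\mathbb C[t]$, that have finitely many terms in each half-plane $\mathrm{Re}\,\sigma\ge-C$.

Suppose that $f(0)=0$, that $Df(0)$ is Hurwitz with eigenvalues $\lambda_1,\dots,\lambda_n$, and that $x(t)\to0$ is a trajectory. By the Poincaré–Dulac theorem [10, Ch. 5], there are holomorphic local coordinates in which $f$ is polynomial with only resonant terms. In these coordinates, the solutions have components $P_j(t)e^{\lambda_jt}$ with $P_j\in\mathbb C[t]$. Hence, for every polynomial $p$, the function $p(x(t))$ is for large $t$ the sum of a series in $\mathcal T$. This series is also its unique asymptotic expansion, and products and derivatives can be computed termwise.

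Order the monomials $t^me^{\sigma t}$ lexicographically by $(\mathrm{Re}\,\sigma,\,m,\,\mathrm{Im}\,\sigma)$. Every nonzero $u\in\mathcal T$ has a largest monomial $\mathrm{lm}(u)$, whose exponent $\sigma$ we call the *leading exponent*. Since $\mathrm{lm}$ is multiplicative, $\mathcal T$ is a domain. If the leading term of $u$ is $c\,t^me^{\sigma t}$, then for every polynomial $Q$,

$$Q(\partial_t)u=Q(\sigma)\,c\,t^me^{\sigma t}+\text{smaller monomials}. \tag{2}$$

### B. A uniform bound on the leading frequency

Cancellation can remove many terms from $p(x(t))$. The next result limits what can be left in front. It requires no eigenfunctions and no nonresonance condition.

**Proposition 1.** In the setting of Section III-A, let $f$ and $p$ have degree at most $d$, and suppose $p(x(t))\not\equiv0$. Then the leading exponent of $p(x(t))$ is $\sigma=\alpha\cdot\lambda$ for some $\alpha$ with $|\alpha|\le R$.

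*Proof.* If $p(0)\ne0$, then $\sigma=0$. Otherwise $p$ lies in the ideal $\mathfrak m=(x_1,\dots,x_n)$, and $x(t)\not\equiv0$. Number the coordinates so that $x_1(t)$ has the largest leading monomial among the nonzero ones.

*Step 1: an invariant prime ideal.* Put $y_i=x_i/x_1$ and $g_j=L^jp/p$, and let

$$B=\mathbb C[x_1,y_2,\dots,y_n,g_1,g_2,\dots]\subset\mathbb C(x).$$

The ideal $(p,Lp,L^2p,\dots)$ of $\mathbb C[x]$ is finitely generated, so finitely many $g_j$ suffice to generate $B$. Thus $B$ is a finitely generated domain of dimension $n$. We have $\mathfrak m\subset x_1\mathbb C[x_1,y]$, and therefore

$$Lx_1\in x_1B,\qquad Ly_i\in\mathbb C[x_1,y],\qquad Lg_j=g_{j+1}-g_1g_j. \tag{3}$$

So $L$ preserves both $B$ and $x_1B$.

Substitute the trajectory into an element of $B$. By (2) and the choice of $x_1$, the result is a quotient $u/v$ of series in which no monomial of $u$ exceeds $\mathrm{lm}(v)$. Taking the ratio of the coefficients of $\mathrm{lm}(v)$ in $u$ and in $v$ defines a homomorphism $\epsilon:B\to\mathbb C$. It satisfies

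$$\epsilon(x_1)=0,\qquad \epsilon\big(Q(L)p/p\big)=Q(\sigma). \tag{4}$$

Choose a prime $\mathfrak p\subset\ker\epsilon$ that is minimal over $x_1B$. By Krull's principal ideal theorem, $K=\mathrm{Frac}(B/\mathfrak p)$ has transcendence degree $n-1$ over $\mathbb C$.

This prime is invariant under $L$. Indeed, for $b\in\mathfrak p$, minimality gives a least $k\ge1$ with $b^k\in x_1B_{\mathfrak p}$. Then $kb^{k-1}Lb\in x_1B_{\mathfrak p}$, so $Lb$ is not a unit of $B_{\mathfrak p}$. Hence $L$ induces a derivation of $K$.

*Step 2: a transcendence basis of low degree.* In this step we work with residues in $K$. The field $K_0=\mathbb C(y_2,\dots,y_n)$ is $L$-invariant by (3). Let $y_{i_1},\dots,y_{i_r}$ be a transcendence basis of $K_0$, and put $K_j=K_0(g_1,\dots,g_j)$. Let $s\ge0$ be the least index for which $g_{s+1}$ is algebraic over $K_s$.

Let $K'$ consist of the elements of $K$ that are algebraic over $K_s$. By (3), $LK_s\subset K'$. Differentiating minimal polynomials gives $LK'\subset K'$. Since $g_1\in K'$, the recursion in (3) puts every $g_j$ in $K'$, so $K'=K$. Consequently $y_{i_1},\dots,y_{i_r},g_1,\dots,g_s$ is a transcendence basis of $K$, and $r+s=n-1$.

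*Step 3: a bounded valuation.* No nonzero polynomial in these $n-1$ elements lies in $\mathfrak p$. They therefore generate a subfield $\Bbbk$ of $B_{\mathfrak p}$, and $\mathbb C(x)$ is a function field in one variable over $\Bbbk$.

We use two standard facts about such fields [11, Thm. 1.1.19 and Prop. 1.3.3]. First, there is a normalized discrete valuation $\nu$ of $\mathbb C(x)$ with $\nu\ge0$ on $B_{\mathfrak p}$ and $\nu\ge1$ on $\mathfrak p$. Second, the order of a zero is at most the degree of the function, so

$$\nu(p)\le[\mathbb C(x):\Bbbk(p)].$$

Now $\Bbbk(p)=\mathbb C(y_{i_1},\dots,y_{i_r},p,Lp,\dots,L^sp)$. The degree on the right is thus the number of solutions with $x_1\ne0$ of the $n$ equations

$$x_{i_k}=c_kx_1\quad(1\le k\le r),\qquad L^jp=c_j'\quad(0\le j\le s),$$

for generic constants. These solutions are isolated, and $\deg L^jp\le1+(j+1)(d-1)$. Bézout's inequality gives $\nu(p)\le R$.

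*Step 4: the exponent.* Let $Q$ be the characteristic polynomial of $L$ on $\mathbb C[x]/\mathfrak m^{R+1}$. Its roots are the numbers $\alpha\cdot\lambda$ with $|\alpha|\le R$. By the Cayley–Hamilton theorem, $Q(L)p\in\mathfrak m^{R+1}$. As $\mathfrak m\subset\mathfrak p$, this gives $\nu(Q(L)p)\ge R+1$.

If $Q(\sigma)\ne0$, then $Q(L)p/p$ is a unit of $B_{\mathfrak p}$ by (4). It follows that $\nu(p)\ge R+1$, contrary to Step 3. Hence $Q(\sigma)=0$. ∎

**Proposition 2.** Let $x$ and $\hat x$ be trajectories of real polynomial fields of degree at most $d$ in $\mathbb R^n$. Suppose that each converges to an equilibrium whose Jacobian eigenvalues satisfy $\mathrm{Re}\,\lambda<0$ and $|\mathrm{Im}\,\lambda|\le\omega$. If $w>2R\omega$ and $x(kT)=\hat x(kT)$ for all $k\ge0$, then $x=\hat x$.

*Proof.* The two limits coincide, and we place them at $0$. Suppose that $v=\hat x-x$ is not identically zero. By analyticity, its series is nonzero. With $\delta=\hat f-f$ and $\hat A=D\hat f(0)$, we have

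$$\delta(x(t))=\dot v-\hat Av-G(x,\hat x)v,$$

where $G$ is a polynomial matrix with $G(0,0)=0$.

Let $t^me^{\sigma t}$ be the largest monomial in any component of $v$, and let $c\ne0$ be its coefficient vector. Then

$$\delta(x(t))=(\sigma I-\hat A)c\;t^me^{\sigma t}+\text{smaller monomials}.$$

So either $\sigma$ is an eigenvalue of $\hat A$, or it is the leading exponent of a component of $\delta(x(t))$. By Proposition 1, $|\mathrm{Im}\,\sigma|\le R\omega$ in both cases.

Choose $j$ with $c_j\ne0$. Then

$$v_j(t)=t^me^{t\,\mathrm{Re}\,\sigma}\big(\varphi(t)+o(1)\big),\qquad \varphi(t)=\sum_\beta b_\beta e^{i\beta t},$$

where the sum is finite and nonzero, and its largest frequency is $\mathrm{Im}\,\sigma$. Since $v_j$ is real, the frequencies are symmetric about $0$. They all lie in $[-R\omega,R\omega]$, so the numbers $e^{i\beta T}$ are distinct. Therefore

$$b_\beta=\lim_{N\to\infty}\frac1N\sum_{k=1}^N\varphi(kT)e^{-i\beta kT}.$$

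But $v_j(kT)=0$ forces $\varphi(kT)\to0$. Every $b_\beta$ then vanishes, a contradiction. ∎

### C. Aliasing at exponentially high frequencies

Our examples use repeated powers, a familiar source of exponential lower bounds in effective algebra.

**Lemma 2.** Let the state consist of real or complex variables $v_j$ with $\dot v_j=\mu_jv_j+P_j$ and $\mathrm{Re}\,\mu_j<0$. Here $P_j$ is a polynomial without constant term in the earlier variables and their conjugates. Whenever $P_j\ne0$, assume that $\mathrm{Re}\,\mu_j$ is not an integer combination of the earlier $\mathrm{Re}\,\mu_k$. Then the origin is exponentially stable and attracts $\mathbb R^n$, and there is a valid eigenspace on $\mathbb R^n$ of bandwidth $\max_j|\mathrm{Im}\,\mu_j|$.

*Proof.* By induction, write $P_j=\sum c_\alpha\phi^\alpha$ as a polynomial in the earlier eigenfunctions, including conjugates, and let $\lambda$ list their eigenvalues. Then

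$$\phi_j=v_j-\sum\frac{c_\alpha}{\alpha\cdot\lambda-\mu_j}\,\phi^\alpha$$

has eigenvalue $\mu_j$. This triangular change of variables has a polynomial inverse and linearizes the system. ∎

**Proposition 3.** For $m\ge1$, the class $\mathcal E(2m+1,d,1)$ has trajectory aliasing at $w=2d^m$.

*Proof.* Let $\lambda=-a+i$ with $a>0$. Choose negative numbers $\mu_2,\dots,\mu_m,\mu$ that, together with $a$, are linearly independent over $\mathbb Q$. Consider the two systems

$$\begin{aligned}
\dot z_1&=\lambda z_1,\\
\dot z_j&=\mu_jz_j+(d^{j-1}\lambda-\mu_j)z_{j-1}^d\qquad(2\le j\le m),\\
\dot y&=\mu y\pm\mathrm{Im}\big((d^m\lambda-\mu)z_m^d\big).
\end{aligned}$$

Both belong to the class by Lemma 2. They have the trajectories

$$z_j=e^{d^{j-1}\lambda t},\qquad y=\pm e^{-ad^mt}\sin(d^mt),$$

which agree at all multiples of $\pi/d^m$. ∎

For $m\ge2$ these trajectories satisfy $z_j=z_{j-1}^d$, so even their CT records leave some coefficients of $f$ undetermined. The next construction has no such relations. In it, identification fails only because of sampling.

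**Proposition 4.** For $m\ge1$, two different members of $\mathcal E(6m+3,2,1)$ have trajectories with the same samples at $w=2^{m+2}$, such that no nonzero polynomial of degree at most two vanishes on either trajectory.

*Proof.* Put $\lambda=-1+i$ and $\sigma_j=2^j\lambda$. For $1\le j\le m$, choose $\mu_j\in\mathbb C$ with $\mathrm{Re}\,\mu_j<0$ and $|\mathrm{Im}\,\mu_j|\le1$, and choose real $\rho_j,\mu<0$. We require the numbers $1,\mathrm{Re}\,\mu_j,\mathrm{Im}\,\mu_j,\rho_j,\mu$ to be linearly independent over $\mathbb Q$.

The state consists of complex variables $z,a_j,s_j,c_j$ and a real variable $y$. Define quadratic polynomials

$$q_1=z^2,\qquad q_{j+1}=\frac{2\sigma_j-\rho_j}{\sigma_j-\mu_j}\Big(a_j^2-s_j-(\sigma_j+\mu_j-\rho_j)c_j\Big).$$

The two systems are

$$\begin{aligned}
\dot z&=\lambda z, & \dot a_j&=\mu_ja_j+(\sigma_j-\mu_j)q_j,\\
\dot s_j&=2\mu_js_j, & \dot c_j&=\rho_jc_j+a_j^2-s_j,
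\end{aligned}$$

$$\dot y=\mu y\pm\mathrm{Im}\big((\sigma_{m+1}-\mu)q_{m+1}\big).$$

Lemma 2 applies with the order $z,a_1,s_1,c_1,a_2,\dots,y$.

Write $Z=e^{\lambda t}$, $Z_j=Z^{2^j}$, $H_j=e^{\mu_jt}$ and $H=e^{\mu t}$. Induction on $j$ verifies the solutions

$$z=Z,\qquad a_j=Z_j+H_j,\qquad s_j=H_j^2,$$

$$c_j=\frac{Z_j^2}{2\sigma_j-\rho_j}+\frac{2Z_jH_j}{\sigma_j+\mu_j-\rho_j},\qquad y=H\pm\mathrm{Im}\,Z_{m+1},$$

along which $q_j=Z_j$. They agree at all multiples of $\pi/2^{m+1}$.

It remains to exclude quadratic relations. The functions $Z,\bar Z,H_j,\bar H_j,H$ are algebraically independent, because their exponents are linearly independent over $\mathbb Q$. Let $V$ be the space of polynomials of degree at most two in $z,a_j,s_j,c_j$, without conjugates. It has a basis consisting of $q_2,\dots,q_{m+1}$ and all its monomials other than the $a_j^2$.

Substitute the solution, and order monomials lexicographically, comparing the powers of the $H_j$ first. The leading monomials of $z,a_j,s_j,c_j$ are $Z,H_j,H_j^2,Z_jH_j$. The table lists the leading monomials of the basis, with $j\ne l$.

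| $H$-part | Basis elements | Exponents of $Z$ |
|---|---|---|
| $1$ | $1,\ z,\ z^2,\ q_2,\dots,q_{m+1}$ | $0,\ 1,\ 2,\ 4,\dots,2^{m+1}$ |
| $H_j$ | $a_j,\ za_j,\ c_j,\ zc_j$ | $0,\ 1,\ 2^j,\ 2^j+1$ |
| $H_j^2$ | $s_j,\ zs_j,\ a_jc_j,\ c_j^2$ | $0,\ 1,\ 2^j,\ 2^{j+1}$ |
| $H_j^3$ | $a_js_j,\ c_js_j$ | $0,\ 2^j$ |
| $H_j^4$ | $s_j^2$ | $0$ |
| $H_jH_l$ | $a_ja_l,\ c_ja_l,\ a_jc_l,\ c_jc_l$ | $0,\ 2^j,\ 2^l,\ 2^j+2^l$ |
| $H_jH_l^2$ | $a_js_l,\ c_js_l$ | $0,\ 2^j$ |
| $H_j^2H_l^2$ | $s_js_l$ | $0$ |

These monomials are distinct, so substitution is injective on $V$. The conjugate variables involve a disjoint set of independent functions, so it is injective on $V\otimes\bar V$. Finally, $H$ occurs only in $y$, so $y$ is transcendental over the other coordinates. Hence no nonzero polynomial of degree at most two vanishes on either solution. ∎

### D. Main theorems

**Theorem 1 (Critical ratio for one trajectory).** For $n\ge3$ and $d\ge2$, the class $\mathcal E(n,d,\omega)$ satisfies

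$$\boxed{\,2d^{\lfloor (n-1)/2\rfloor}\ \le\ \kappa_{\rm traj}\ \le\ 2\prod_{j=1}^n\big(1+j(d-1)\big)\ \le\ 2\,n!\,d^n.\,}$$

*Proof.* Proposition 3 gives the lower bound. Lemma 1 and Proposition 2 give the upper bound. ∎

Call a trajectory *informative* if it solves only one polynomial system of degree at most $d$.

**Theorem 2 (Identification from one trajectory).** If $w>2R\omega$, the samples of an informative trajectory determine the vector field within $\mathcal E(n,d,\omega)$. For $d=2$ and $n=6m+3$ with $m\ge1$, this statement fails at $w=2^{m+2}\omega$.

*Proof.* By Lemma 1 and Proposition 2, the samples determine the trajectory, and hence the field. If two quadratic fields share a trajectory, their difference vanishes on it. The trajectories in Proposition 4 are therefore informative. ∎

## IV. Sampling Theorem for the Discrete Flow

For a matrix $A$, put $\mathrm{ad}_AX=DX\,Ax-AX$. On homogeneous vector fields of degree $m$, this operator has the eigenvalues $\alpha\cdot\lambda-\lambda_j$ with $|\alpha|=m$, where $\lambda$ lists the eigenvalues of $A$.

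### A. Systems with an equilibrium

**Proposition 5.** Flow aliasing in $\mathcal E(n,d,\omega)$ requires $w\le(d+1)\omega$. It requires $w\le d\omega$ if $n=3$, and $w\le2\omega$ if $n=2$.

*Proof.* Assume aliasing with $w>2\omega$. The iterates of $S^T$ converge to both equilibria, so these coincide, say at $0$. By Lemma 1 and uniqueness of the principal logarithm, both Jacobians equal one matrix $A$.

Let $X\ne0$ be the lowest homogeneous part of $\hat f-f$. Its degree $m$ satisfies $2\le m\le d$. Variation of constants gives

$$\hat S^T(x)-S^T(x)=e^{TA}\int_0^Te^{-tA}X(e^{tA}x)\,\mathrm dt+O(|x|^{m+1}).$$

So $\int_0^Te^{t\,\mathrm{ad}_A}\,\mathrm dt$ is singular, which yields a weak resonance

$$\alpha\cdot\lambda-\lambda_j\in iw\mathbb Z\setminus\{0\},\qquad |\alpha|=m.$$

Taking imaginary parts gives $w\le(d+1)\omega$ and shows that $A$ has a nonreal eigenvalue.

All real parts are negative and $m\ge2$, so $\alpha$ involves no eigenvalue with the same real part as $\lambda_j$. For $n=2$ this is impossible. For $n=3$, either $\lambda_j$ is real and $w\le d\omega$, or $\alpha$ involves only the real eigenvalue and $w\le\omega$. ∎

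### B. Planar systems with a limit cycle

Here $M$ contains no equilibrium. We continue the aliasing relation analytically to the region enclosed by the cycle.

**Proposition 6.** If $\mathcal C(2,d,\omega)$ has flow aliasing at $w>2\omega$, then $w\le2l\omega$ for an integer $l$ with $2l+3\le d$.

*Proof.* Points of the cycle of $\hat f$ are recurrent under $\hat S^T=S^T$, and their iterates approach the cycle of $f$. So the two cycles are one curve $\gamma$. Rescale time so that its period under $f$ is $2\pi$. By Lemma 1, $\omega\ge1$, $T<\pi$, and the period under $\hat f$ exceeds $2T$. It suffices to find $l$ with $w\le2l\le d-3$. Put $\delta=\hat f-f$.

*Step 1: the form of $\delta$ near $\gamma$.* There are analytic coordinates $(\theta\bmod2\pi,\,y)$ near $\gamma$ in which

$$f=\partial_\theta-\mu Y,\qquad Y=y\partial_y,\qquad\mu>0.$$

We recall the construction. By Koenigs' linearization theorem, an analytic transversal has a parameter $s$ in which the return map is $s\mapsto\rho s$, with $\rho=e^{-2\pi\mu}$. Let $\tau(s)$ be the return time. Move the point $s$ along the flow for the time $\sum_{j\ge0}(\tau(\rho^js)-2\pi)$, and call the result $\Sigma(s)$. Then $S^{2\pi}\Sigma(s)=\Sigma(\rho s)$, and $(\theta,y)\mapsto S^\theta\Sigma(e^{\mu\theta}y)$ gives the coordinates.

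The map $S^T(\theta,y)=(\theta+T,e^{-\mu T}y)$ preserves both fields, and hence $\delta=\delta_1\partial_\theta+\delta_2\partial_y$. For every $j\ge1$, this means

$$\delta_1(\theta,y)=\delta_1(\theta+jT,e^{-\mu jT}y),\qquad \delta_2(\theta,y)=e^{\mu jT}\delta_2(\theta+jT,e^{-\mu jT}y).$$

Boundedness forces $\delta_2(\theta,0)=0$. Letting $j\to\infty$ along a sequence with $jT\to0\pmod{2\pi}$ gives

$$\delta=a(\theta)\partial_\theta+b(\theta)Y,$$

where $a$ and $b$ have both $T$ and $2\pi$ as periods.

Suppose that $a$ is constant. Equality of the discrete flows gives $aT\in2\pi\mathbb Z$. Since $T<\pi$ and $|1+a|T<\pi$, we get $a=0$. Comparing the $y$-components then gives $\int_0^Tb=0$. Thus

$$a\text{ constant}\ \Longrightarrow\ a=0\text{ and }b\text{ has mean zero}. \tag{5}$$

As $\delta\ne0$, the pair $(a,b)$ is not constant.

*Step 2: Fourier modes on the enclosed disc.* The closed disc $\Delta$ bounded by $\gamma$ is invariant under both flows. By analyticity, $S^T=\hat S^T$ on $\Delta$. The pullback $W^t\delta=(DS^t)^{-1}\,\delta\circ S^t$ is therefore $T$-periodic in $t$ on $\Delta$. For $k\in w\mathbb Z$, define the analytic complex vector field

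$$X_k=\frac1T\int_0^Te^{-ikt}\,W^t\delta\,\mathrm dt.$$

It satisfies $W^tX_k=e^{ikt}X_k$. Near $\gamma$,

$$X_k=e^{ik\theta}(a_k\partial_\theta+b_kY), \tag{6}$$

where $a_k,b_k$ are the Fourier coefficients of $a,b$.

By Step 1, some $X_k$ with $k\ne0$ is nonzero. Fix any such mode and call it $X$. Since (6) is single-valued, $k$ is an integer. Also $|k|\ge w>2$.

*Step 3: the enclosed equilibrium.* At an equilibrium in $\Delta$ with Jacobian $A$, the lowest homogeneous part $X^{(m)}$ of $X$ satisfies $\mathrm{ad}_AX^{(m)}=ikX^{(m)}$. Hence $A$ has nonreal eigenvalues $\beta\pm i\nu$, with $\nu>0$. Every equilibrium in $\Delta$ is thus nondegenerate of index $+1$. The indices sum to one, so there is exactly one equilibrium. We place it at $0$.

We show that $\nu=1$. Let $h=\det(f,X)$ if this is not identically zero, and let $h=f\cdot X$ otherwise. By (6), near $\gamma$ the function $h$ is a nonzero constant times $e^{ik\theta}$ times a real function that is not identically zero. By analyticity,

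$$h(S^tx)\,\overline{h(x)}=e^{2ikt}\,\overline{h(S^tx)}\,h(x)\qquad\text{on }\Delta.$$

The quotient $\chi=h/\bar h$ extends continuously to $\Delta\setminus\{0\}$. To see this, take analytic flow-box coordinates $(\tau,s)$ centred at a given point, with $f=\partial_\tau$. Write $h=s^Nh_1$, where $h_1(\tau_0,0)\ne0$ for some small $\tau_0$. The identity above gives

$$\chi(\tau,s)=e^{2ik(\tau-\tau_0)}\,h_1(\tau_0,s)\big/\overline{h_1(\tau_0,s)},$$

which is continuous near $s=0$.

We now have $|\chi|=1$ and $\chi\circ S^t=e^{2ikt}\chi$. The winding number of $\chi$ is $\pm2k$ along $\gamma$, and hence along every loop in $\Delta\setminus\{0\}$ that turns once around $0$.

Choose a ray from $0$ on which $h$ is not identically zero near $0$. By analyticity, $\chi$ has a limit at $0$ along this ray. A point of the ray close to $0$ returns to it after one turn, in time $2\pi/\nu+o(1)$. Closing this arc along the ray gives $2|k|\,(2\pi/\nu)+o(1)=4\pi|k|$. Hence $\nu=1$.

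Take a complex coordinate $z$ in which $A$ is multiplication by $\beta+i$. The eigenvalue equation for $X^{(m)}$ gives

$$X^{(m)}=z^r\bar z^{s}Z_2,\qquad Z_2=c_1z\partial_z+c_2\bar z\partial_{\bar z},$$

with integers $r,s\ge-1$ such that

$$r+s=m-1,\qquad r-s=k,\qquad (m-1)\beta=0.$$

Since $2<|k|\le m+1$, we have $m\ge2$ and $\beta=0$.

*Step 4: $\delta$ vanishes on $\gamma$.* A direct computation from (6) gives

$$[[X,\bar X],X]=2k^2|a_k|^2X.$$

This identity extends to $\Delta$. At $0$, its left side vanishes to order at least $3m-2>m$, so $a_k=0$. The mode was arbitrary, so $a$ is constant. By (5), $X_0=0$ and $\delta=b(\theta)Y$ near $\gamma$. In particular, $\delta$ vanishes on $\gamma$.

*Step 5: the order of $\delta$ at $0$.* The map $S^{2\pi}$ has linear part $I$ at $0$. It is not the identity on $\Delta$, because $\gamma$ attracts. Write $S^{2\pi}(x)=x+N(x)+\cdots$, where $N\ne0$ is homogeneous of degree at least two.

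This map preserves $f$. It also preserves $X$, because $k$ is an integer. The lowest-order terms of these two relations are

$$\mathrm{ad}_AN=0,\qquad [N,X^{(m)}]=0.$$

The first gives $N=|z|^{2l}Z_1$, where $l\ge1$ and $Z_1=cz\partial_z+\bar c\bar z\partial_{\bar z}$ with $c\ne0$. The second then reads

$$(rc+s\bar c)\,Z_2=l(c_1+c_2)\,Z_1.$$

We have $|r|\ne|s|$, because $r+s\ge1$ and $r\ne s$. So $rc+s\bar c\ne0$, and $Z_2$ is a nonzero multiple of $Z_1$. In particular $c_1c_2\ne0$, which forces $r,s\ge0$ since $X^{(m)}$ is polynomial.

The equation now reduces to $rc+s\bar c=l(c+\bar c)$. Its imaginary part shows that $c$ is real, and then $r+s=2l$. Hence

$$m=2l+1,\qquad w\le|k|\le2l.$$

The integer $l$ depends only on $f$. Thus every Fourier mode $X_k$ vanishes at $0$ to order at least $2l+1$, and so does $\delta$.

Every line through $0$ meets $\gamma$ in at least two points. On each such line, the components of $\delta$ therefore have at least $2l+3$ zeros, counted with multiplicity. Since $\delta\ne0$, we conclude that $d\ge2l+3$. ∎

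### C. Extremal examples

*a) Equilibria.* For $n=2$, the systems $\dot z=(-1\pm i)z$ are aliased at $w=2$. For $n=3$, the systems (1) are aliased at $w=d$. For $n=4$, take $z,y\in\mathbb C$ and

$$\dot z=(-1+i)z,\qquad \dot y=(-d-i)y+\varepsilon z^d.$$

The functions $z$ and $y-\varepsilon z^d/(i(d+1))$, with their conjugates, span a valid eigenspace of bandwidth one. The solution is

$$y(t)=e^{(-d-i)t}\Big(y_0+\varepsilon z_0^d\,\frac{e^{i(d+1)t}-1}{i(d+1)}\Big).$$

At $w=d+1$, the discrete flow does not depend on $\varepsilon$. In all three cases $M=\mathbb R^n$.

*b) Planar limit cycles.* Let $M=\mathbb C\setminus\{0\}$, $u=|z|^2$ and $\theta=\arg z$. The cubic systems $\dot z=\pm iz+z(1-u)$ have the valid eigenfunctions $e^{i\theta}$ and $u^{-1}-1$. They are aliased at $w=2$.

For $l\ge1$ and $\varepsilon\in\{0,\tfrac12\}$, consider the systems of degree $2l+3$

$$\dot z=iz+z(1-u)\big(u^l+\varepsilon\,\mathrm{Re}\,z^{2l}\big).$$

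They satisfy $\dot\theta=1$ and $\dot u=2u^{l+1}(1-u)(1+\varepsilon\cos2l\theta)$, so the unit circle attracts $M$. Put

$$E(u)=\exp\sum_{j=1}^l\frac{u^{-j}}j,\qquad\psi(u)=(u^{-1}-1)E(u).$$

Then $\psi'=-u^{-l-2}E<0$ and $\dot\psi=-2(1+\varepsilon\cos2l\theta)\psi$. Hence $e^{i\theta}$ and $\psi\exp(\frac{\varepsilon}{l}\sin2l\theta)$ are valid eigenfunctions, with eigenvalues $i$ and $-2$. At $T=\pi/l$, both discrete flows are $(\theta,\psi)\mapsto(\theta+T,e^{-2T}\psi)$. This is aliasing at $w=2l$.

*c) Limit cycles in $\mathbb R^3$.* For an integer $k\ge1$ and $b=\pm\sqrt{1+k^2}$, consider

$$\dot z=iz+\tfrac b2\,yz,\qquad \dot y=-2y+b\,(1-|z|^2+y^2).$$

These quadratic systems are of the Hopf–zero type studied by Langford [12]. On $z\ne0$, use the coordinates $\theta=\arg z$ and $\eta=(1-|z|^{-2},\ y|z|^{-2})$. Then

$$\dot\theta=1,\qquad\dot\eta=(J-I)\eta,\qquad J=\begin{pmatrix}1&b\\-b&-1\end{pmatrix},\qquad J^2=-k^2I.$$

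Since $\frac{\mathrm d}{\mathrm dt}|\eta|^2=-4\eta_2^2$, the set $M=\{|\eta|<1\}$ is forward invariant for both signs of $b$. The matrix $J-I$ is Hurwitz, so the cycle $\eta=0$ is exponentially stable and attracts $M$.

The matrix $e^{-\theta J}$ is $2\pi$-periodic in $\theta$. Thus $e^{i\theta}$ and the two components of $e^{-\theta J}\eta$ are valid eigenfunctions. Their eigenvalues are $i,-1,-1$ for every $k$. At $T=\pi/k$, both signs of $b$ give the discrete flow $(\theta,\eta)\mapsto(\theta+T,-e^{-T}\eta)$. This is aliasing at $w=2k$, with $k$ arbitrarily large.

### D. Main theorem

**Theorem 3 (Critical ratios for the flow).** For $d\ge2$, the values of $\kappa_{\rm flow}$ are as follows. The entry for planar limit cycles assumes $d\ge3$.

| Class | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $\mathcal E(n,d,\omega)$ | $2$ | $d$ | $d+1$ |
| $\mathcal C(n,d,\omega)$ | $2\max\{1,\lfloor (d-3)/2\rfloor\}$ | $\infty$ | $\infty$ |

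In each case, the class is free of flow aliasing if and only if

$$\boxed{\,w>\kappa_{\rm flow}\,\omega.\,}$$

For $\mathcal C(2,2,\omega)$, the condition $w>2\omega$ is sufficient.

*Proof.* Propositions 5 and 6 give the upper bounds and the last statement. The examples of Section IV-C attain each finite value, and example c) gives arbitrarily large ratios. By the remarks after Definition 3, aliasing also occurs at all smaller ratios and in all higher dimensions. ∎

## V. Conclusion

When only the degree and the bandwidth are known, the rate $2\omega$ of [1] still identifies the vector field from the discrete flow for stable planar equilibria, and for stable planar limit cycles of degree at most six. Theorem 3 gives its exact replacement in the other cases. For limit cycles in dimension three or more, no function of the bandwidth, degree and dimension can serve as a sampling rate.

The assumption that the whole discrete flow is known is also essential. For quadratic systems in $\mathcal E(n,2,\omega)$, any frequency above $3\omega$ suffices in every dimension when the flow is given. One informative trajectory can require a frequency exponential in $n$, whatever algorithm is used.

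Two points remain open. Theorem 1 leaves a gap between $d^{\lfloor(n-1)/2\rfloor}$ and $n!\,d^n$. For quadratic planar limit cycles, we have shown only that $w>2\omega$ is sufficient.
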